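# Optimal Batch Schedules for Estimating Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment has $n$ subjects with covariates, and its assignment policy can be changed only between $K$ batches. We ask when the changes should be made, and how close they can bring an unbiased estimator to the generalized Neyman allocation bound. For $s$-smooth means and $t$-smooth standard deviations in dimension $d$, we determine up to logarithmic factors the minimax relative excess variance of every schedule that contains a pilot. The best $K$-batch schedule has rate $n^{-a_K}+n^{-2t/(2t+d)}$, where $a_2=2s/(2s+d)$ and the explicit exponents $a_K$ increase strictly with $K$. The rate that Li, Simchi-Levi and Zhao conjectured to be optimal is therefore exactly the rate of one update. When $t>s$, a second update beats it by a power of $n$. The optimal batches shrink, and no update uses outcomes beyond the pilot. When the means are rough relative to the variances, order $\log\log n$ batches are necessary and sufficient to match a fully sequential experiment up to logarithmic factors.

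## 1. Introduction

### 1.1. Background

Many large experiments run on a frozen rule. A propensity function is deployed, arriving subjects are randomized independently according to it, and the function is replaced on a few scheduled occasions. Li, Simchi-Levi and Zhao (2024) showed that such low switching experiments estimate the average treatment effect almost optimally. No unbiased estimator has variance below the generalized Neyman allocation bound $V^*$, and their design attains
$$\big(1+\widetilde O(n^{-\min(\alpha,\beta)})\big)V^*$$
with $O(\log n)$ batches of increasing length. Here $\alpha$ and $\beta$ are the regression exponents of the mean and standard deviation functions. They conjectured that this rate is optimal.

Increasing batches are natural if the only purpose of an update is to exploit what has been learned. On that view, an update just before the last $n^{0.9}$ subjects should be worthless. It leaves the regression rates unchanged and affects a vanishing share of the sample. This suggests the following question.

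*What is a policy update worth, and when should a given number of updates be made?*

We show that late updates can improve the rate. A frozen rule leaves a random surplus of treated or control subjects in every region of the covariate space. Regression adjustment removes the effect of this surplus at the scales where the mean functions can be learned. A short final batch can cancel the surplus itself at finer scales. That batch leaves a smaller surplus, which a still shorter batch can cancel, and so on.

**Theorem (Informal).** *With four covariates, Lipschitz means and twice differentiable standard deviations, the best relative excess variance with $2,3,4,\dots$ batches is $n^{-1/3},n^{-5/12},n^{-19/42},\dots$, up to logarithmic factors. The exponents tend to $1/2$. Every increasing schedule with $O(\log n)$ batches is limited to exponent $1/3$.*

Sections 1.2 and 1.3 discuss earlier work and our methods. Section 2 sets up the problem and Section 3 explains the mechanism. Section 4 contains the design and the main results, and Section 5 works out the example above. Sections 6 and 7 discuss open questions and conclude. Proofs are in the appendix.

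### 1.2. Literature Review

**Adaptive experimental design.** The closest works are Li, Simchi-Levi and Zhao (2024) and its successor, Li and Simchi-Levi (2026). The latter extends the second-order upper bound to linear functionals. It also states a matching lower bound, its Theorem 5, on subfamilies of environments constructed for that purpose. Our Theorem 2 shows that a lower bound of order $n^{-\min(\alpha,\beta)}$ fails over Hölder classes with $t>s$. Such a bound therefore cannot follow from tightness of the two regression rates alone. Pooling a pilot with later data goes back to Hahn, Hirano and Karlan (2011). Li and Owen (2023) combine pooling with sample splitting at the design stage and obtain first-order guarantees.

**Covariate balance.** Correcting an observed imbalance with a biased coin is due to Efron (1971). Online balancing designs, such as those of Arbour et al. (2022) and Li and Simchi-Levi (2026), react to every arrival. Cytrynbaum (2026) identifies $n^{-2s/d}$, for $2s\le d$ and up to logarithmic factors, as the minimax excess variance of the unadjusted estimator. In his setting all covariates are known in advance and the propensity is $1/2$. Thus $n^{-\alpha}$, $n^{-\beta}$ and $n^{-2s/d}$ have each appeared before. Our contribution is the dependence on the schedule and on the number of updates.

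**Batched learning and re-solving.** Optimal schedules for batched bandits have growing batches (Perchet et al. 2016, Gao et al. 2019). Our treatment of data-dependent batch lengths uses a pigeonhole step like that of Gao et al. Placing a few corrections near the end of the horizon is an idea from revenue management (Reiman and Wang 2008, Bumpensanti and Wang 2020). There a fixed number of inventories is controlled. Here the state is a signed measure, and the schedule determines the resolution at which it can be controlled.

### 1.3. Technical Difficulties and Methodology Contribution

**Exact unbiasedness under feedback.** An estimator that divides by each batch's own propensity would undo our corrections. We instead weight all batches by one target propensity. To keep this exactly unbiased, each half of the sample takes its target from the other half's pilot, and the corrections obey a linear recursion.

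**Correction with an unknown covariate distribution.** Converting an imbalance into a propensity requires the covariate density, which we do not assume to be smooth. We show that the error from using an empirical distribution contracts from one batch to the next.

**A lower bound for frozen policies.** We place a perturbation of the means at a scale too fine to be learned and too fine to be corrected by the remaining subjects. The resulting bound applies to all estimators, including biased ones.

## 2. Problem Formulation

Subjects $(X_i,Y_i^{(1)},Y_i^{(0)})$, $i\le n$, are i.i.d. from a law $P$, with $X_i\in[0,1]^d$. Subject $i$ receives $W_i\in\{0,1\}$ and reveals $Y_i=Y_i^{(W_i)}$. Let $\mu^{(w)}(x)$ and $\sigma^{(w)}(x)$ be the conditional mean and standard deviation of $Y^{(w)}$. Put $\tau(x)=\mu^{(1)}(x)-\mu^{(0)}(x)$, $\tau=\mathbb E\tau(X)$, and
$$e^*=\frac{\sigma^{(1)}}{\sigma^{(1)}+\sigma^{(0)}},\qquad V^*=\frac1n\Big\{\mathbb E\big(\sigma^{(1)}(X)+\sigma^{(0)}(X)\big)^2+\operatorname{Var}\tau(X)\Big\}.$$

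**Definition 1.** A *low switching experiment* proceeds in consecutive batches. Before batch $k$, the experimenter chooses its length $\gamma_k$ and a propensity function for each position in it. These choices may use all data from earlier batches and independent randomization. Each subject in the batch is then assigned by a fresh coin, whose bias is that position's function evaluated at the subject's covariate.

This includes both algorithms of Li, Simchi-Levi and Zhao (2024). It excludes matching within a batch, where one subject's assignment depends on another's covariate. With $n$ batches it includes every sequential experiment. We write
$$r_k=n-\gamma_1-\dots-\gamma_k$$
for the number of subjects remaining after batch $k$.

Let $\mathcal C^u(L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives of orders $0,\dots,\lceil u\rceil-1$ bounded by $L$, and the highest of these are $(u-\lceil u\rceil+1)$-Hölder with constant $L$.

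**Assumption 1.** Fix $s,t>0$ and $L\ge3$. The class $\mathcal P$ consists of the laws such that, for $w=0,1$:

1. $X$ has a density with values in $[1/L,L]$;
2. $\mu^{(w)}\in\mathcal C^s(L)$, $\sigma^{(w)}\in\mathcal C^t(L)$ and $\sigma^{(w)}\ge1/L$;
3. $\mathbb E[(Y^{(w)}-\mu^{(w)}(X))^4\mid X]\le L\,\sigma^{(w)}(X)^4$.

An estimator is *unbiased* if its mean is $\tau$ under every law with finite second moments, whether or not the law is in $\mathcal P$. We measure accuracy by
$$\mathcal R(\hat\tau)=\sup_{P\in\mathcal P}\ n\big\{\mathbb E(\hat\tau-\tau)^2-V^*\big\}.$$
Since $nV^*\asymp1$ on $\mathcal P$, this has the order of the relative excess risk. Let $\mathcal R_n(\boldsymbol\gamma)$ be its infimum over unbiased estimators and experiments with the fixed schedule $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_K)$. Let $\mathcal R_{n,K}$ be the same infimum over experiments with at most $K$ batches, whose lengths may depend on the data.

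Throughout,
$$\alpha=\frac{2s}{2s+d},\qquad\beta=\frac{2t}{2t+d},\qquad\rho=\frac{2s}{d},\qquad\text{so that}\quad\alpha=\frac{\rho}{1+\rho}.$$
Fix $0<\eta\le1/(4+4L^2)$, so that $4\eta\le e^*\le1-4\eta$ on $\mathcal P$. A schedule *has a pilot* if some batch ends at a time in $[\eta n/2,\eta n]$. Constants $c,C>0$ depend only on $(d,s,t,L,\eta)$, and $n$ exceeds such a constant. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_X)$.

## 3. A Warm-up: The Cost of Imbalance

### 3.1. An Oracle Computed on the Same Data

Let $\varepsilon_i=Y_i-\mu^{(W_i)}(X_i)$ and $\omega_e(x,w)=w/e(x)-(1-w)/(1-e(x))$. Define
$$\hat\tau^*=\frac1n\sum_{i=1}^n\big\{\tau(X_i)+\omega_{e^*}(X_i,W_i)\,\varepsilon_i\big\}.$$
This oracle applies the Neyman weights to the data of the actual experiment, whatever propensities generated them.

**Lemma 1.** *For every experiment, every unbiased $\hat\tau$ and every $P\in\mathcal P$,*
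$$\operatorname{Var}(\hat\tau)-V^*=\mathbb E(\hat\tau-\hat\tau^*)^2.$$

This is a variant of the Cauchy–Schwarz remainder in the proof of Theorem 4 of Li, Simchi-Levi and Zhao (2024). It uses the fact, also exploited by Armstrong (2022), that the information in the Neyman direction does not depend on the design.

### 3.2. Which Imbalances Survive

The following calculation is only motivation. Suppose that both variances equal one, and put $S_i=2W_i-1$. Then
$$\hat\tau^*=\frac2n\sum_iS_iY_i-\frac1n\sum_iS_i\,(\mu^{(1)}+\mu^{(0)})(X_i).$$
The first sum is observed. By Lemma 1, the excess variance is the error in predicting the second.

Divide the covariate space into $N$ cubes. Features of the means at this scale have squared amplitude $N^{-\rho}$, and they cannot be learned once $N\gtrsim n^{1-\alpha}$. A batch of length $\gamma$ leaves an imbalance of about $\sqrt{\gamma/N}$ in each cube. The $r$ later subjects can change it by about $r/N$, so it survives once $N\gtrsim r^2/\gamma$. At the coarsest scale meeting both conditions, the cost $(\gamma/n)N^{-\rho}$ equals
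$$\phi(\gamma,r)=\frac\gamma n\min\Big\{n^{-\alpha},\Big(\frac{\gamma}{r^2}\Big)^{\rho}\Big\},\qquad\phi(\gamma,0)=\frac\gamma n\,n^{-\alpha}.$$
We will prove that the accuracy of a schedule is governed by
$$\Phi(\boldsymbol\gamma)=n^{-\beta}+n^{-\rho}+\max_k\phi(\gamma_k,r_k).$$

## 4. Optimal Batch Schedules for Heterogeneous Treatment Effect

### 4.1. A Low Switching Experiment with Shrinking Batches

Call a schedule *shrinking* if $\gamma_1\in[\eta n/2,\eta n]$ and $\gamma_k\ge r_k$ for all $k\ge2$. Such a schedule has $K\le2+\log_2n$ and
$$\gamma_2\ge r_1/2\ge\gamma_1,\qquad\gamma_k\ge\gamma_{k+1}\ge r_k/2\quad(2\le k<K).\tag{1}$$
It is enough to design an experiment for these schedules.

**Lemma 2.** *By skipping updates, any schedule $\boldsymbol\gamma$ with a pilot can be turned into a shrinking schedule $\boldsymbol\gamma'$ with $\Phi(\boldsymbol\gamma')\le C\Phi(\boldsymbol\gamma)$.*

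The first batch supplies standard regression estimates.

**Lemma 3.** *From order $n$ subjects assigned by fair coins, one can compute $\hat\mu^{(w)}\in\mathcal C^s(L)$ and $\pi\in\mathcal C^t(C)$ with $4\eta\le\pi\le1-4\eta$. These constraints hold for all data, and for $P\in\mathcal P$,*
$$\mathbb E\|\hat\mu^{(w)}-\mu^{(w)}\|^2\le Cn^{-\alpha},\qquad\mathbb E\|\pi-e^*\|^2\le C(n^{-\beta}+n^{-\rho}).$$

Let $\Lambda=C_0K\log n$ for a large constant $C_0$. The resolution of the correction made after batch $k$ is
$$\nu_k=\min_{2\le j\le k}\frac{\gamma_{j+1}^2}{\Lambda\gamma_j}\qquad(2\le k<K).$$
If $\nu_k\ge1$, let $N_k$ be the largest power of $2^d$ not exceeding $\nu_k$. Let $\mathcal V_k$ be the space of functions that are polynomials of degree less than $s$ on each of the $N_k$ congruent dyadic cubes. If $\nu_k<1$ or $k=K$, let $\mathcal V_k=\{0\}$. Then $\mathcal V_2\supseteq\dots\supseteq\mathcal V_K$.

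**Algorithm 1 (Shrinking Batch Experiment).** Split the subjects into two groups by the parity of their index. Assign batch 1 by fair coins. Run the following steps separately for each group $G$, writing $m_k$ for its number of subjects in batch $k$.

1. From the **other** group's first batch, compute $\hat\mu^{(1)},\hat\mu^{(0)},\pi$ as in Lemma 3. Let $\langle g,h\rangle_\circ$ be the average of $g(X_i)h(X_i)$ over that sample. If $\langle g,g\rangle_\circ<(2L)^{-1}\int g^2dx$ for some $g\in\mathcal V_2$, replace every $\mathcal V_k$ by $\{0\}$.
2. Set $q_1=1/2$ and $q_2=\pi+(m_1/m_2)(\pi-1/2)$.
3. In batch $k$, use the propensity $e_k=\min\{1-\eta,\max\{\eta,q_k\}\}$. For each subject of $G$ in that batch, including $k=1$, record
$$Z_i=\frac{W_i-e_k(X_i)+q_k(X_i)-\pi(X_i)}{\pi(X_i)(1-\pi(X_i))}.$$
Define the imbalance $D_k(g)=\sum Z_ig(X_i)$, summing over the subjects of $G$ in batches $1,\dots,k$.
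4. After batch $k$, for $2\le k<K$, find the unique $u_{k+1}\in\mathcal V_k$ such that
$$m_{k+1}\langle u_{k+1},g\rangle_\circ=-D_k(g)\quad\text{for all }g\in\mathcal V_k.\tag{2}$$
Set $q_{k+1}=\pi+\pi(1-\pi)u_{k+1}$.

Equation (2) is a linear system of fixed size on each cube. The estimator is
$$\hat\tau=\frac1n\sum_{i=1}^n\Big\{\hat\mu^{(1)}-\hat\mu^{(0)}+\frac{q_k}{e_k}\,\frac{W_i(Y_i-\hat\mu^{(1)})}{\pi}-\frac{1-q_k}{1-e_k}\,\frac{(1-W_i)(Y_i-\hat\mu^{(0)})}{1-\pi}\Big\}.\tag{3}$$
In each summand, the functions are those of subject $i$'s group and batch, evaluated at $X_i$. On $\mathcal P$, with high probability $q_k=e_k$ throughout, and (3) is then the augmented inverse propensity estimator with propensity $\pi$. The two extra ratios preserve unbiasedness when clipping occurs.

**Lemma 4.** *Under Algorithm 1, the estimator (3) is unbiased.*

**Lemma 5.** *Under Algorithm 1,*
$$\mathcal R(\hat\tau)\le C\Big\{n^{-\beta}+n^{-\rho}+\phi(\gamma_K,0)+K\Lambda^\rho\max_{2\le k<K}\phi(\gamma_k,r_k)\Big\},$$
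*where an empty maximum is zero.*

### 4.2. Lower Bounds and Main Results

The first lower bound does not involve the schedule. It is the counterpart in our model of bounds in Cytrynbaum (2026) and Li and Simchi-Levi (2026).

**Lemma 6.** *In every experiment, (a) every estimator has $\mathcal R(\hat\tau)\ge cn^{-\rho}-C/n$, and (b) every unbiased estimator has $\mathcal R(\hat\tau)\ge cn^{-\beta}$.*

The next lemma is the main step. It charges for any long batch that is followed by too few subjects.

**Lemma 7.** *Fix $J\le\log n$ pairs $(\bar\gamma_j,\bar r_j)\in(0,n]\times[0,n]$. Suppose that under every $P\in\mathcal P$, with probability at least $1/12$, there are $k$ and $j$ with $\gamma_k\ge\bar\gamma_j$ and $r_k\le\bar r_j$. Then every estimator satisfies*
$$\mathcal R(\hat\tau)\ge cJ^{-3}\min_j\phi(\bar\gamma_j,\bar r_j)-C/n.$$

Finally, the first update cannot be late, because it is needed to move the allocation toward $e^*$.

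**Lemma 8.** *If $\Pr(r_1\ge n/12)<1/12$, then every estimator has $\mathcal R(\hat\tau)\ge1/5$.*

Together these lemmas give our two main results.

**Theorem 1.** *Every schedule satisfies $\mathcal R_n(\boldsymbol\gamma)\ge c\,\Phi(\boldsymbol\gamma)$. Every schedule with a pilot satisfies*
$$\mathcal R_n(\boldsymbol\gamma)\le C(\log n)^{1+2\rho}\,\Phi(\boldsymbol\gamma).$$

To optimize the schedule, define
$$H_k=\sum_{j=0}^{k-3}(2\alpha)^{-j}\quad(H_2=0),\qquad a_K=\alpha+(\rho-\alpha)\frac{H_K}{2\rho+H_K}.$$
The exponents $a_K$ increase strictly from $a_2=\alpha$ to the limit $\min(\rho,2\alpha)$.

**Theorem 2.** *For $2\le K\le\log n$,*
$$c\big(n^{-\beta}+3^{-K}n^{-a_K}\big)\ \le\ \mathcal R_{n,K}\ \le\ CK^{1+\rho}(\log n)^\rho\big(n^{-\beta}+n^{-a_K}\big).$$
*For fixed $K$, the upper bound is attained by a pilot followed by batches of lengths $\gamma_k\asymp n^{x_k}$, where*
$$x_k=1-\frac{(\rho-\alpha)H_k}{2\rho+H_K},\qquad2\le k\le K.$$
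*Without the requirement of unbiasedness, the lower bound $c\,3^{-K}n^{-a_K}-C/n$ still holds.*

**Remark 1.** The oracle $\hat\tau^*-\tau$ averages martingale differences with constant conditional variance and bounded fourth moments. Lemma 1 and the martingale central limit theorem therefore give $(\hat\tau-\tau)/\sqrt{V^*}\to\mathcal N(0,1)$ in distribution for the designs of Theorem 2.

### 4.3. Why the Batches Must Shrink

**Corollary 1.**

1. *One update gives $\mathcal R_{n,2}\asymp n^{-\min(\alpha,\beta)}$. If $t>s$, then $\mathcal R_{n,3}$ is smaller by a power of $n$.*
2. *If the last of $K$ batches is the longest, then $\mathcal R_n(\boldsymbol\gamma)\ge c(n^{-\beta}+n^{-\alpha}/K)$.*
3. *The fully sequential rate is $n^{-\min(\rho,\beta)}$ up to logarithmic factors. The number of batches necessary and sufficient to reach it up to logarithmic factors is*
$$\min\{K\ge2:a_K\ge\beta\}\quad\text{if }\beta<\rho,\qquad(1+o(1))\frac{\log\log n}{\log(1/(2\alpha))}\quad\text{if }\beta\ge\rho.$$

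By part 2, the conjectured rate cannot be improved, beyond logarithms, on the increasing schedules for which it was proposed. By part 1, it can be improved on other schedules with only three batches. When $t>s$, equal or increasing batches need polynomially many updates to reach the sequential rate, whereas shrinking batches need $O(\log\log n)$.

## 5. Numerical Illustration

Take $d=4$, $s=1$ and $t=2$, so that $\alpha=1/3$ and $\beta=\rho=1/2$. The table evaluates Theorem 2 and Corollary 1, omitting logarithmic factors. It is not a simulation.

| Batches | Order of batch lengths after the pilot | Minimax excess |
|---|---|---|
| 2 | $n$ | $n^{-1/3}$ |
| 3 | $n,\ n^{11/12}$ | $n^{-5/12}$ |
| 4 | $n,\ n^{20/21},\ n^{37/42}$ | $n^{-19/42}$ |
| 5 | $n,\ n^{67/69},\ n^{64/69},\ n^{119/138}$ | $n^{-65/138}$ |
| $\lceil\log_{3/2}\log n\rceil$ | decreasing to $n^{5/6}$ | $n^{-1/2}$ |

Since $a_K<\beta$ here, allowing biased estimators changes none of these rates.

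## 6. Discussion of Potential Future Directions

**1. Logarithmic factors.** Our upper and lower bounds can differ by logarithms when $K\ge3$. For fixed $K$, the loss comes from making clipping rare. We do not know whether it is necessary.

**2. Weaker assumptions.** We assume known smoothness and bounded standard deviations, whereas Li, Simchi-Levi and Zhao (2024) allow arbitrarily unequal variances. Adapting to $s$ is a separate problem, since the optimal update times depend on it.

**3. Moderate samples.** We have not optimized the constants. The sample size at which a late update begins to help remains to be determined.

## 7. Concluding Remarks

A policy update can move the allocation toward the Neyman propensity, and it can cancel the imbalance left by earlier batches. One update is enough for the first task. The second determines the value of every further update, and it calls for updates concentrated near the end of the experiment. These updates need only covariates and assignments, so they do not wait for new outcomes.

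## Appendix

We use the Bernstein–Freedman inequality (Freedman 1975). If a martingale $M$ starts at zero, has increments bounded by $b$ and has predictable variation at most $v$, then
$$\Pr(|M|\ge x)\le2\exp\{-x^2/(2v+2bx/3)\}.$$

We also use two facts about polynomials of bounded degree restricted to a cube $Q$ of volume $|Q|$. Equivalence of norms in finite dimension gives
$$\|g\|_\infty^2\le C|Q|^{-1}\int_Qg^2dx.\tag{4}$$
For $P\in\mathcal P$, the right side is at most $C|Q|^{-1}\|g\|^2$. Products of two $L^2(P_X)$-orthonormal basis elements therefore have supremum and variance at most $C/|Q|$. Apply Bernstein's inequality to each entry of the Gram matrix of $m$ i.i.d. covariates. For $0<\delta\le1$, except with probability $C\exp(-cm|Q|\delta^2)$, their empirical inner product satisfies
$$|\langle g,h\rangle_\circ-\langle g,h\rangle|\le\delta\|g\|\|h\|\tag{5}$$
for all such polynomials $g,h$. If (5) holds on each cube of a partition, it holds for piecewise polynomials by Cauchy–Schwarz.

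### A.1. Proof of Lemma 1

We have $\sigma^{(1)}/e^*=\sigma^{(0)}/(1-e^*)=\sigma^{(1)}+\sigma^{(0)}$. Hence the centered summands of $\hat\tau^*$ are martingale differences with conditional variance $nV^*$, and $\mathbb E(\hat\tau^*-\tau)^2=V^*$. If $\hat\tau\notin L^2$, both sides of the lemma are infinite, so assume $\hat\tau\in L^2$. We may take the potential outcomes to be independent given $X$, since this does not change the law of the data.

For a bounded mean-zero function $g$ of $(X,Y^{(1)},Y^{(0)})$, unbiasedness under $(1+\theta g)\,dP$ gives, for small $\theta$,
$$\mathbb E\Big[\hat\tau\prod_i(1+\theta g_i)\Big]=\tau+\theta\,\mathbb E[(Y^{(1)}-Y^{(0)})g].$$
Comparing coefficients yields $\mathbb E[\hat\tau\sum_ig_i]=\mathbb E[(Y^{(1)}-Y^{(0)})g]$. By continuity this holds for every mean-zero $g\in L^2$. Take
$$g=\tau(X)-\tau+\frac{Y^{(1)}-\mu^{(1)}(X)}{e^*(X)}-\frac{Y^{(0)}-\mu^{(0)}(X)}{1-e^*(X)}.$$
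Then $\mathbb E[(Y^{(1)}-Y^{(0)})g]=nV^*$. Given the observed data and the experimenter's randomization, each unobserved residual has mean zero. So the conditional mean of $\sum_ig_i$ is $n(\hat\tau^*-\tau)$. It follows that $\mathbb E[(\hat\tau-\tau)(\hat\tau^*-\tau)]=V^*$, and expanding the square finishes the proof. ∎

### A.2. Proof of Lemma 2

Keep an update in $[\eta n/2,\eta n]$ as the first one. After each kept update, keep the first batch end at which the number of remaining subjects has at least halved. The resulting schedule is shrinking, and $\phi(\gamma_1',r_1')\le Cn^{-\rho}$.

Let $j\ge2$. If $r_j'\ge r_{j-1}'/4$, then $r_j'\ge\gamma_j'/4$, so
$$\phi(\gamma_j',r_j')\le16^\rho(\gamma_j')^{1-\rho}/n\le C(n^{-\rho}+n^{-1}).$$
Otherwise, let $k$ be the last original batch inside the new batch $j$. It starts with more than $r_{j-1}'/2$ subjects remaining and ends with $r_k=r_j'<r_{j-1}'/4$. Hence $\gamma_k\ge\gamma_j'/4$, and $\phi(\gamma_j',r_j')\le4^{1+\rho}\phi(\gamma_k,r_k)$. ∎

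### A.3. Proof of Lemma 3

Consider $m\asymp n$ i.i.d. pairs $(X_i,U_i)$ with $\mathbb E[U^2\mid X]\le C$ and $\mathbb E[U\mid X]=g(X)+b(X)$, where $g\in\mathcal C^u(C)$. On each of $N\asymp n^{d/(2u+d)}$ congruent cubes, fit a polynomial of degree less than $u$ by least squares. Truncate the fit to a known bounded interval containing the range of $g$, and call the result $\tilde g$.

Fix $x$ in a cube $Q$. Let $g_Q$ be a Taylor polynomial with $|g-g_Q|\le CN^{-u/d}$ on $Q$. Let $\mathbf p$ be the vector of an orthonormal polynomial basis on $Q$. By (5), the empirical Gram matrix is at least $I/2$, except with probability $Ce^{-cn/N}$. In that case (4) shows that the untruncated fit differs from $g_Q$ at $x$ by at most
$$C\sqrt N\,\Big|\frac1m\sum_i\mathbf p(X_i)\big(U_i-g_Q(X_i)\big)\Big|.$$
The average has total variance at most $C/n$. By Bessel's inequality, its mean has squared length at most $\int_Q(g-g_Q+b)^2dP_X$. Therefore
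$$\mathbb E(\tilde g(x)-g(x))^2\le C\Big(n^{-2u/(2u+d)}+N\int_Qb^2dx\Big).\tag{6}$$

Split the sample into three equal parts and fix $w$. On each of the first two parts use $U=2\cdot\mathbf 1\{W=w\}Y$. This gives independent estimates $\tilde\mu,\tilde\mu'$ of $\mu^{(w)}$, each with pointwise mean squared error at most $Cn^{-\alpha}$.

On the third part, following the double splitting idea of Newey and Robins (2018), use
$$U=2\cdot\mathbf 1\{W=w\}(Y-\tilde\mu(X))(Y-\tilde\mu'(X)).$$
Given the first two parts, $g=(\sigma^{(w)})^2$ and $b=(\mu^{(w)}-\tilde\mu)(\mu^{(w)}-\tilde\mu')$. Independence gives $\mathbb Eb(x)^2\le Cn^{-2\alpha}$. By (6), the variance estimates, truncated to $[L^{-2},L^2]$, have mean squared error at most $C(n^{-\beta}+n^{-2\alpha})$. The plug-in estimate of $e^*$ is a Lipschitz function of them, so it obeys the same bound. Since $2\alpha\ge\min(\rho,1)$, we have $n^{-2\alpha}\le n^{-\rho}+n^{-\beta}$.

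Finally, project $\tilde\mu$ in $L^2(dx)$ onto $\mathcal C^s(L)$. Project the estimate of $e^*$ onto $\{e\in\mathcal C^t(C):4\eta\le e\le1-4\eta\}$. These sets are compact and convex and, for large $C$, contain the true functions. The projections therefore do not increase the $L^2(dx)$ errors. ∎

### A.4. Proof of Lemma 4

Let $P$ be any law with finite second moments. Fix a group $G$ and condition on the other group's first batch. Then $\pi$, $\hat\mu^{(w)}$, $\langle\cdot,\cdot\rangle_\circ$ and the spaces $\mathcal V_k$ are fixed. The subjects of $G$ are still i.i.d., and their assignments use no further information from the other group. Below, "the past" means the history of $G$. Constants in A.4 and A.5 do not depend on $C_0$.

**Step 1: a deterministic bound.** Whenever $\mathcal V_k\ne\{0\}$, (1) gives
$$\Lambda N_k\le\gamma_{k+1}^2/\gamma_k\le\gamma_{k+1}\le3m_{k+1}.\tag{7}$$
Take $g=u_{k+1}\mathbf 1_Q$ in (2), where $Q$ is one of the $N_k$ cubes. The check in step 1 of the algorithm and (4) give
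$$c\,m_{k+1}N_k^{-1}\|g\|_\infty^2\le|D_k(g)|\le n\|g\|_\infty\max|Z_i|,$$
where the maximum is over the first $k$ batches. In batch $k+1$ we have $|Z_i|\le C+\|u_{k+1}\|_\infty$. By induction,
$$|Z_i|,\ \|q_k\|_\infty\le(Cn)^K.\tag{8}$$
In particular, all expectations below exist.

**Step 2: a martingale representation.** Define $u_k=(q_k-\pi)/(\pi(1-\pi))$ also for $k=1,2$. For subject $i$ in batch $k$, the mean of $Z_i$ given the past and $X_i$ is $u_k(X_i)$. For any fixed square-integrable $g$,
$$M_k(g)=\sum_{i\in G\text{ in batch }k}\big\{Z_ig(X_i)-\langle u_k,g\rangle\big\}$$
is therefore a sum of martingale differences. Since $m_1u_1+m_2u_2=0$, we have $D_2(g)=M_1(g)+M_2(g)$.

Define $A_kg\in\mathcal V_k$ by requiring $\langle A_kg,h\rangle_\circ=\langle g,h\rangle$ for all $h\in\mathcal V_k$. By (2),
$$m_{k+1}\langle u_{k+1},g\rangle=m_{k+1}\langle u_{k+1},A_kg\rangle_\circ=-D_k(A_kg).$$
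Hence $D_{k+1}(g)=D_k(g-A_kg)+M_{k+1}(g)$. Iterating gives, for $k\ge2$,
$$D_k(g)=\sum_{j=1}^kM_j(g_j),\tag{9}$$
where $g_k=g$, $g_j=g_{j+1}-A_jg_{j+1}$ for $2\le j<k$, and $g_1=g_2$. The functions $g_j$ are nonrandom under our conditioning. So $\mathbb ED_k(g)=0$.

**Step 3: the estimator.** Put
$$f=(1-\pi)(\mu^{(1)}-\hat\mu^{(1)})+\pi(\mu^{(0)}-\hat\mu^{(0)}).$$
Given the past and $X_i$, the $i$th summand of (3) has mean
$$\hat\mu^{(1)}-\hat\mu^{(0)}+\frac{q_k}{\pi}(\mu^{(1)}-\hat\mu^{(1)})-\frac{1-q_k}{1-\pi}(\mu^{(0)}-\hat\mu^{(0)})=\tau(X_i)+u_k(X_i)f(X_i).$$
The summands from $G$ thus have total mean $|G|\tau+\mathbb ED_K(f)=|G|\tau$. Adding the two groups proves the lemma. ∎

### A.5. Proof of Lemma 5

Let $P\in\mathcal P$ and keep the notation of A.4.

**Step 1: contraction.** Let $\mathcal E$ be the event that (5) holds on each of the originally defined spaces $\mathcal V_k$, $2\le k<K$, with $\delta_k=\frac14(\gamma_{k+1}/\gamma_k)^{1/2}$. It depends only on the other group's first batch. By (7), $n\delta_k^2/N_k\ge\Lambda/16$, so $\Pr(\mathcal E^c)\le CnKe^{-c\Lambda}$. On $\mathcal E$, step 1 of the algorithm leaves the spaces unchanged. In Steps 1 and 2 we condition on a first batch for which $\mathcal E$ holds.

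Let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k$ in $L^2(P_X)$. For $h=A_kg-\Pi_kg$,
$$\tfrac34\|h\|^2\le\langle h,h\rangle_\circ=\langle\Pi_kg,h\rangle-\langle\Pi_kg,h\rangle_\circ\le\delta_k\|g\|\|h\|.$$
Consequently,
$$\|g-A_kg\|^2\le\|g-\Pi_kg\|^2+\frac{\gamma_{k+1}}{9\gamma_k}\|g\|^2.$$
In (9), $g_{j+1}-g\in\mathcal V_j$ because the spaces are nested. So for $2\le j<k$,
$$\gamma_j\|g_j\|^2\le\gamma_j\|g-\Pi_jg\|^2+\tfrac19\gamma_{j+1}\|g_{j+1}\|^2.$$
Summing, and using $\gamma_1\le\gamma_2$, we obtain
$$\sum_{j=1}^k\gamma_j\|g_j\|^2\le3\Big(\gamma_k\|g\|^2+\sum_{j=2}^{k-1}\gamma_j\|g-\Pi_jg\|^2\Big).\tag{10}$$

**Step 2: clipping is rare.** Since $m_1/m_2\le3\eta$, neither $q_1$ nor $q_2$ is clipped. Let $\Omega_k$ be the event that $\|u_j\|_\infty\le1/2$ for all $3\le j\le k$. It is determined before batch $k$, and it always holds for $k\le2$. On $\Omega_k$, no clipping occurs in the first $k$ batches, and $|Z_i|\le C$ there.

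Define
$$\widetilde D_k(g)=\sum_{j\le k}\mathbf 1_{\Omega_j}M_j(g_j).$$
This martingale equals $D_k(g)$ on $\Omega_k$. Its predictable variation is at most $C\sum_j\gamma_j\|g_j\|^2$, and its increments are at most $C\max_j\|g_j\|_\infty$.

If $\mathcal V_k=\{0\}$, then $u_{k+1}=0$. Otherwise take an orthonormal basis of $\mathcal V_k$ whose elements are each supported on one cube, and let $g$ be a basis element. Then $\Pi_jg=g$ for $2\le j\le k$, so (10) gives $\sum_j\gamma_j\|g_j\|^2\le3\gamma_k$. For $j\ge2$ we also have $g_j\in\mathcal V_j$, so (4) and (7) give
$$\|g_j\|_\infty^2\le CN_j\gamma_k/\gamma_j\le C\gamma_k/\Lambda.$$
For $0<\epsilon\le1$ and $x=\epsilon\sqrt{\Lambda\gamma_k}$, Freedman's inequality yields
$$\Pr(|\widetilde D_k(g)|>x)\le2e^{-c\epsilon^2\Lambda}.$$

Suppose that $|D_k(g)|\le x$ for every basis element. For $h=u_{k+1}\mathbf 1_Q$, equation (2) gives $\frac34m_{k+1}\|h\|^2\le|D_k(h)|\le Cx\|h\|$. By (4) and (7),
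$$\|u_{k+1}\|_\infty\le C\epsilon\sqrt{N_k\Lambda\gamma_k}\,/\gamma_{k+1}\le C\epsilon.$$
Fix $\epsilon$ so that this is at most $1/2$. A union bound over basis elements and batches now gives, unconditionally,
$$\Pr\big((\mathcal E\cap\Omega_K)^c\big)\le CnKe^{-c\Lambda}.\tag{11}$$

**Step 3: the variance.** Let $\Delta_G$ be the contribution of $G$ to $n(\hat\tau-\hat\tau^*)$. By (8) and the fourth moment assumption, $\mathbb E\Delta_G^4\le(Cn)^{4K+4}$. Choose $C_0$ large. By Cauchy–Schwarz and (11), the complement of $\mathcal E\cap\Omega_K$ then contributes at most $1$ to $\mathbb E\Delta_G^2$.

On $\mathcal E\cap\Omega_K$ we have $q_k=e_k$ for all $k$. The $i$th summand of (3) is then $\tau(X_i)+\omega_\pi(X_i,W_i)\varepsilon_i+Z_if(X_i)$, so
$$\Delta_G=\widetilde D_K(f)+\sum_{i\in G}(\omega_\pi-\omega_{e^*})(X_i,W_i)\,\varepsilon_i.$$
Given the other group's first batch, the last sum is a martingale with second moment at most $Cn\|\pi-e^*\|^2$. Applying (10) to the first term gives
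$$\mathbb E\Delta_G^2\le1+C\,\mathbb E\Big[n\|\pi-e^*\|^2+\gamma_K\|f\|^2+\sum_{k=2}^{K-1}\gamma_k\|f-\Pi_kf\|^2\Big],\tag{12}$$
where the projections are onto the originally defined spaces.

By Lemma 3, $\mathbb E\|f-\Pi_kf\|^2\le\mathbb E\|f\|^2\le Cn^{-\alpha}$. If $t<s$, the terms in (12) involving $f$ total at most $Cn^{1-\alpha}\le Cn^{1-\beta}$.

If $t\ge s$, then $f\in\mathcal C^s(C)$, and Taylor approximation gives $\|f-\Pi_kf\|^2\le C\nu_k^{-\rho}$. This bound also holds when $\nu_k<1$, because $f$ is bounded. Let $j\le k$ attain the minimum defining $\nu_k$. By (1), $\gamma_k\le\gamma_j$ and $\gamma_{j+1}\ge r_j/2$, so
$$\frac{\gamma_k}{n}\min(n^{-\alpha},\nu_k^{-\rho})\le(4\Lambda)^\rho\,\phi(\gamma_j,r_j).$$

By Lemmas 1 and 4, $n(\operatorname{Var}\hat\tau-V^*)\le\frac2n\sum_G\mathbb E\Delta_G^2$. Substituting these bounds and Lemma 3 into (12) completes the proof. ∎

### A.6. Proof of Lemma 6

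We first set up a hypercube prior of Assouad type, which is also used in A.7. Let $X$ be uniform. Fix a smooth function $0\le\psi\le1$ that is supported inside the unit cube and equals $1$ on $[1/4,3/4]^d$. Let $\psi_Q$ be its rescaling to a cube $Q$. For disjoint cubes, possibly of different sizes, put
$$h=\sum_Q\xi_Q\delta_Q\psi_Q,$$
where the $\xi_Q$ are independent uniform signs. If $\delta_Q\le c|Q|^{u/d}$ for a small enough $c$, then $h\in\mathcal C^u(1/2)$.

In both families below, the law of an outcome at $x\in Q$ depends on the signs only through $\xi_Q$. Assignment probabilities, as functions of the data, do not involve the signs. The likelihood therefore factorizes over cubes. Given the data, the signs are independent with means $\bar\xi_Q=\tanh(\ell_Q/2)$, where $\ell_Q$ is the log likelihood ratio of the outcomes in $Q$. For any statistics $T$ and $B_Q$, it follows that
$$\mathbb E\Big(T+\sum_Q\xi_Q\delta_QB_Q\Big)^2\ge\sum_Q\delta_Q^2\,\mathbb E\big[B_Q^2(1-\bar\xi_Q^2)\big].\tag{13}$$
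In both families, flipping $\xi_Q$ changes the law of one outcome in $Q$ by at most $C\delta_Q^2$ in Kullback–Leibler divergence. Hence
$$2\mathbb E\bar\xi_Q^2\le\mathbb E[\bar\xi_Q\ell_Q]=\mathbb E[\xi_Q\ell_Q]\le Cn|Q|\delta_Q^2.\tag{14}$$

**Part (a).** Let $Y^{(w)}\mid X\sim\mathcal N((2w-1)\theta+h(X),1)$. Here $\theta$ is independent of the signs and has density $p_0(\theta)=\frac{15}{16}(1-\theta^2)^2$ on $[-1,1]$, whose Fisher information is $10$. Then $\tau=2\theta$ and $V^*=4/n$. We may truncate $\hat\tau$ to $[-2,2]$.

We use the van Trees argument (Gill and Levit 1995) and keep its remainder. The joint score for $\theta$ is
$$U=\sum_iS_i\big(Y_i-S_i\theta-h(X_i)\big)+p_0'(\theta)/p_0(\theta).$$
It has $\mathbb EU^2=n+10$, and integration by parts gives $\mathbb E[(\hat\tau-2\theta)U]=2$. Thus
$$\mathbb E(\hat\tau-2\theta-2U/n)^2=\mathbb E(\hat\tau-2\theta)^2-4/n+40/n^2.$$
Apply (13) and (14) conditionally on $\theta$, with $B_Q=\sum_iS_i\psi_Q(X_i)$. Use also $\Pr(\bar\xi_Q^2>1/2)\le2\mathbb E\bar\xi_Q^2$. For any $z>0$, we obtain
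$$\mathcal R(\hat\tau)+\frac{40}n\ \ge\ \frac{2z^2}n\sum_Q\delta_Q^2\Big(\Pr(|B_Q|\ge z)-Cn|Q|\delta_Q^2\Big)_+.\tag{15}$$

Take $N\in[n,2^dn]$ congruent cubes, $\delta_Q=cN^{-s/d}$ and $z=1$. With probability bounded away from zero, $Q$ contains exactly one subject and $\psi_Q$ equals $1$ at its covariate. On that event $|B_Q|=1$. Since $n|Q|\delta_Q^2\to0$, (15) gives (a).

**Part (b).** Let $Y^{(w)}\mid X\sim\mathcal N(0,(1+(2w-1)h(X))^2)$. Use $N\asymp n^{1-\beta}$ congruent cubes and $\delta_Q^2=\delta^2=\epsilon n^{-\beta}$. These laws belong to $\mathcal P$ for a small constant $\epsilon$. Here $e^*=(1+h)/2$ and
$$\hat\tau^*=\frac2n\sum_i\frac{(S_i-h(X_i))Y_i}{1-h(X_i)^2}.$$
The function $h^2$ does not depend on the signs. So Lemma 1 and (13) give
$$\mathcal R(\hat\tau)\ge\frac{4\delta^2}{n}\sum_Q\mathbb E[B_Q^2(1-\bar\xi_Q^2)],\qquad B_Q=\sum_i\frac{\psi_Q(X_i)Y_i}{1-h(X_i)^2}.$$
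Given the signs and the past, each summand of $B_Q$ is symmetric, with second moment in $[c/N,C/N]$ and fourth moment at most $C/N$. Hence $\mathbb EB_Q^2\ge cn/N$ and $\mathbb EB_Q^4\le C(n/N)^2$. By Cauchy–Schwarz and (14),
$$\mathbb E[B_Q^2(1-\bar\xi_Q^2)]\ge(c-C\sqrt\epsilon)\,n/N.$$
Taking $\epsilon$ small proves (b). ∎

### A.7. Proof of Lemma 7

Let $N_j$ be the smallest power of $2^d$ that is at least $\max(n^{1-\alpha},C_1\bar r_j^2/\bar\gamma_j)$, where the constant $C_1$ is chosen below. Then
$$\phi(\bar\gamma_j,\bar r_j)\asymp\bar\gamma_jN_j^{-\rho}/n.$$
If $N_j>\bar\gamma_j$ for some $j$, this quantity is at most $C(n^{-\rho}+n^{-1})$, and Lemma 6(a) suffices. So assume that $N_j\le\bar\gamma_j$ for all $j$.

Choose $J$ disjoint dyadic cubes, each of volume at least $2^{-d}/J$, and call them regions. Divide region $j$ into cubes $Q$ of volume $1/N_j$, and put $\delta_Q^2=\epsilon N_j^{-\rho}/J$ on them. Use the prior from part (a) of A.6 with all these cubes at once. Since $(1-\alpha)(1+\rho)=1$, every cube satisfies $n|Q|\delta_Q^2\le\epsilon/J$.

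Under this prior, there is an index $j$ for which, with probability at least $1/(12J)$, some batch has $\gamma_k\ge\bar\gamma_j$ and $r_k\le\bar r_j$. Fix this $j$ and a cube $Q$ in region $j$. Whether batch $k$ is the first such batch is known as soon as its length and policies are chosen. On that event, condition on the parameters and on the information available at that moment. Write $B_Q=B'+B''$, where $B'$ sums over subjects up to the end of batch $k$.

The variable $B'$ is a constant plus $\gamma_k$ independent terms $S_i\psi_Q(X_i)$. This is where the frozen policy is used. Each term is bounded by $1$, has second moment at least $2^{-d}/N_j$, and has mean at most $1/N_j$ in absolute value. So $B'$ has variance $v\ge c\bar\gamma_j/N_j\ge c$. Its fourth central moment is at most $3v^2+4v\le Cv^2$, and therefore $\mathbb E(B')^4\le C(\mathbb E(B')^2)^2$. The Paley–Zygmund inequality gives
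$$\Pr(|B'|\ge2z)\ge c_2,\qquad z=c_3\sqrt{\bar\gamma_j/N_j},$$
where $c_2,c_3>0$ do not depend on $C_1$.

Whatever the later policies are, $|B''|$ is at most the number of later subjects in $Q$. Hence
$$\mathbb E|B''|\le\bar r_j/N_j\le\sqrt{\bar\gamma_j/(C_1N_j)}.$$
For large $C_1$, Markov's inequality gives $\Pr(|B''|>z)\le c_2/2$. Removing the conditioning, we obtain $\Pr(|B_Q|\ge z)\ge c_2/(24J)$.

Take $\epsilon$ small, and keep in (15) only the cubes of region $j$. There are at least $2^{-d}N_j/J$ of them, so
$$\mathcal R(\hat\tau)+\frac{40}n\ge\frac cn\cdot\frac{\bar\gamma_j}{N_j}\cdot\frac{N_j}J\cdot\frac{N_j^{-\rho}}J\cdot\frac1J\ge cJ^{-3}\phi(\bar\gamma_j,\bar r_j).\qquad∎$$

### A.8. Proof of Lemma 8

The first batch is chosen before any data are seen, so the law of $r_1$ does not depend on $P$. The hypothesis gives $\mathbb Er_1\le n/6$. Let $X$ be uniform. One arm, say treatment, receives at most half of the first batch in expectation. Whatever the outcome laws, its expected total count satisfies
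$$n_1\le(n-\mathbb Er_1)/2+\mathbb Er_1\le7n/12.$$

Let $Y^{(1)}\sim\mathcal N(\theta_1,4)$ and $Y^{(0)}\sim\mathcal N(\theta_0,1)$, with $\theta_1,\theta_0$ drawn independently from $p_0$. Then $nV^*=9$. The two joint scores are orthogonal, with second moments $n_1/4+10$ and $n-n_1+10$. After truncating $\hat\tau$ to $[-2,2]$, integration by parts shows that their inner products with $\hat\tau-\tau$ are $\pm1$. Bessel's inequality gives
$$n\,\mathbb E(\hat\tau-\tau)^2\ge\frac{4n}{n_1+40}+\frac{n}{n-n_1+10}\ge\frac{48}7+\frac{12}5-o(1),$$
because the middle expression decreases on $0\le n_1\le7n/12$ for large $n$. The right side exceeds $9+1/5$ for large $n$. ∎

### A.9. Proof of Theorem 1

Apply Lemma 7 with $J=1$ to the pair $(\gamma_k,r_k)$ that maximizes $\phi$, and combine it with Lemma 6. The terms $C/n$ are absorbed by Lemma 6(b), since $\beta<1$. This proves the lower bound. The upper bound follows from Lemmas 2, 4 and 5, because a shrinking schedule has $K\Lambda^\rho\le C(\log n)^{1+2\rho}$. ∎

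### A.10. Proof of Theorem 2

If $\rho\le1$, then $H_K\to\infty$ and $a_K\uparrow\rho\le2\alpha$. If $\rho>1$, then $H_K\to2\rho/(\rho-1)$ and $a_K\uparrow2\alpha<\rho$. In both cases,
$$1=x_2>\dots>x_K=1+\alpha-a_K>0.$$
The recursion $H_{k+1}=1+\frac{1+\rho}{2\rho}H_k$ gives
$$x_k-1-\rho(2x_{k+1}-x_k)=-\rho+\frac{2\rho(\rho-\alpha)}{2\rho+H_K}=-a_K.$$
Also $x_k-1-\alpha\ge-a_K$, with equality at $k=K$. Therefore
$$\phi(n^{x_k},n^{x_{k+1}})=\phi(n^{x_K},0)=n^{-a_K}\qquad(2\le k<K).\tag{16}$$

**Upper bound.** Take $\gamma_1=\lfloor\eta n\rfloor$, $r_k=\min(r_1,\lceil n^{x_{k+1}}\rceil)$ for $2\le k<K$, and $r_K=0$. Discard empty batches. Then $\gamma_k\le2n^{x_k}$ for $k\ge2$, and $r_k\ge n^{x_{k+1}}/2$ for $k<K$. By (16) and $a_K<\rho$,
$$\Phi(\boldsymbol\gamma)\le C(n^{-\beta}+n^{-a_K}).$$
Lemmas 2, 4 and 5 give the claim. For fixed $K$ and large $n$, this schedule is already shrinking.

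**Lower bound.** By Lemma 8, we may assume that $\Pr(r_1\ge n/12)\ge1/12$. Put $b_k=2^{-k}n^{x_k}/3$ for $2\le k\le K$, and $b_{K+1}=0$. Then $b_2=n/12$ and $b_{k+1}\le b_k/2$. Set $r_k=0$ once the experiment has ended.

On the event $r_1\ge b_2$, let $k\le K$ be the largest index with $r_{k-1}\ge b_k$. Then $r_k\le b_{k+1}$ and $\gamma_k\ge b_k/2$. So Lemma 7 applies to the $K-1$ pairs $(b_k/2,b_{k+1})$. For $k<K$ we have $(b_k/2)/b_{k+1}^2\ge n^{x_k-2x_{k+1}}$. By (16), every pair therefore satisfies
$$\phi(b_k/2,b_{k+1})\ge2^{-K}n^{-a_K}/6.$$
Since $K^{-3}2^{-K}\ge c\,3^{-K}$, every estimator has $\mathcal R(\hat\tau)\ge c\,3^{-K}n^{-a_K}-C/n$. For unbiased estimators, Lemma 6(b) supplies the term $n^{-\beta}$ and absorbs $C/n$. ∎

### A.11. Proof of Corollary 1

For part 1, Lemma 5 with $K=2$ has no logarithmic factor and matches the lower bound of Theorem 2. If $t>s$, then $\min(a_3,\beta)>\alpha$.

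Part 2 follows from Theorem 1, because $\gamma_K\ge n/K$ gives $\phi(\gamma_K,0)\ge n^{-\alpha}/K$.

For part 3, Lemma 6 bounds every experiment below by $cn^{-\min(\rho,\beta)}$, and Lemma 8 rules out $K=1$. If $\beta<\rho$, then $\beta<\min(\rho,2\alpha)=\lim a_K$, and Theorem 2 gives the claim.

If $\beta\ge\rho$, then $\rho<1$ and $\lambda=1/(2\alpha)>1$. In this case
$$\rho-a_K=\frac{2\rho(\rho-\alpha)}{2\rho+H_K}\asymp\lambda^{-K}.$$
For $K=\lceil\log\log n/\log\lambda\rceil$, this gives $n^{-a_K}\le Cn^{-\rho}$. For $K\le(1-\epsilon)\log\log n/\log\lambda$ with fixed $\epsilon>0$, Theorem 2 gives
$$n^\rho\,\mathcal R_{n,K}\ge c\,3^{-K}\exp\{c(\log n)^\epsilon\},$$
which eventually exceeds every power of $\log n$. ∎
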